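# Minimizing Extraneous Executions in Acyclic Process Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A process graph mined from a workflow log usually admits executions that the log does not contain. Agrawal, Gunopulos and Leymann asked for a polynomial algorithm that finds a conformal graph with the fewest such extraneous executions. We study this problem for acyclic graphs, counting each extraneous execution once. Under the Exponential Time Hypothesis (ETH), no polynomial algorithm exists, and searching all $2^{O(n^2)}$ graphs on $n$ activities is optimal up to the constant in the exponent. For logs of $m\ge n$ distinct executions whose best graph admits polynomially many executions, we give an $m^{O(\log m)}$ algorithm and a matching lower bound under ETH. Under ETH, a polynomial algorithm cannot even tell whether the best attainable precision is above 0.99 or below 0.01. We also analyze the original mining algorithm. If the best graph admits $K$ executions, then the output of that algorithm, when conformal, admits at most $K^4$. For totally ordered dependencies it admits at most $K^2$, and this exponent is sharp. For some $c>0$, no polynomial algorithm achieves $K^{1+c}$, even with a SAT oracle, unless the polynomial hierarchy collapses.

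## 1 Introduction

A process model should allow the behavior that an organization has recorded, and it should allow little else. Agrawal, Gunopulos and Leymann [AGL98] formalized the first requirement. They call a graph *conformal* with a log if it represents exactly the dependencies of the log and admits every logged execution.

When executions may skip activities, a log can have many conformal graphs. These differ in their *extraneous* executions, which are the executions they admit outside the log. Section 4 of [AGL98] leaves open the problem of giving this notion a precise meaning and of minimizing it in polynomial time.

We take the direct meaning and count the extraneous executions. Consider a log with $n$ activities and $m$ distinct executions. If a conformal graph admits $N$ executions, then $N-m$ are extraneous, and we call $m/N$ its *precision*. Let $K$ be the least possible value of $N$. Throughout, graphs are acyclic, no activity repeats within an execution, and the log is assumed to have a conformal graph.

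**Contribution** One might expect the problem to be easy when $m\gg n$, as [AGL98] assumes, and some graph describes the log almost exactly. We show that it remains hard in this case, and we determine how hard.

- *Exact optimization*: Under ETH, an optimal graph cannot be found in time $2^{o(n^2)}m^{O(1)}$, or in time $m^{o(\log m)}$. This holds even when $n=O(\log m)$ and the best precision is $1-o(1)$ (Theorem 9).
- *A matching algorithm*: An optimal graph can always be found in time $(nK)^{O(1+\log K)}$ (Theorem 5). This is $m^{O(\log m)}$ when $n$ and $K$ are polynomial in $m$.
- *Estimating precision*: Under ETH, for every fixed $\delta\in(0,1/2)$, best precision at least $1-\delta$ cannot be distinguished from best precision at most $\delta$ in time $m^{o(\log m/(\log\log m)^2)}$. This holds even when $n$ is polylogarithmic in $m$ (Theorem 10).
- *Polynomial algorithms*: Whenever the output of Algorithm 2 of [AGL98] is conformal, it admits at most $K^4$ executions. For totally ordered dependencies it admits at most $K^2$, and the exponent 2 cannot be lowered (Theorem 4). For some $c>0$, a polynomial algorithm with an NP oracle cannot guarantee $K^{1+c}$ unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$ (Theorem 11).

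All our hard logs have totally ordered dependencies. The difficulty therefore comes from skipped activities alone. In particular, it persists if executions that differ only in the order of parallel activities are identified.

**Related research** We know of no published complexity bound or approximation guarantee for this objective on conformal graphs. The closest work is that of Greco et al. [GGPS06], who prove NP-hardness for a similar objective over unions of richer workflow schemas. Hardness is also known for discovery under precedence constraints [GGLP15], and for minimizing the number of edges under ordered connectivity constraints [HJR17]. Other work treats the cost of comparing a *given* model with a log [CBC19] [SPA26]. For Petri nets, the theory of regions gives a least language containing the log [BDLM07]. Conformal graphs need not have a least language (Example 1).

NP-hardness is the wrong tool for logs that have a precise model, since we solve that case in quasi-polynomial time. The situation resembles that of computing the VC dimension [PY96] [MR17].

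We use several known ideas. The coloring in Lemma 1 is related to an argument of Daligault and Thomassé on out-trees with many leaves [DT09]. Lemma 6 uses the duality between a set family and its transversals [EF70]. The grouping of variables in the Appendix follows a standard technique for ETH lower bounds, as in [CFG+17]. Theorem 11 starts from a theorem of Haviv, Regev and Ta-Shma [HRT07].

**Organization of the paper** Section 2 fixes the model. Section 3 analyzes the algorithm of [AGL98], and Section 4 uses this analysis to find an optimal graph. Section 5 gives the construction shared by our lower bounds. Section 6 applies it to long logs, and Section 7 to short logs. Section 8 is a summary.

## 2 Process model

Let $V$ be a set of $n$ activities, with an initiating activity $s$ and a terminating activity $t$. An *execution* is a sequence of distinct activities that starts with $s$ and ends with $t$. A *log* $L$ is a set of $m$ executions in which every activity occurs. Logarithms are to base 2.

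**Definition 1 (Dependency)** Write $u\to v$ if some logged execution contains both activities and $u$ precedes $v$ in every such execution. Write $u\prec v$ if there is a $\to$-path from $u$ to $v$ and none from $v$ to $u$. The log is *sequential* if the partial order $\prec$ is total.

A pair $u\prec v$ is a *cover* if no $w$ satisfies $u\prec w\prec v$. A *process graph* is a directed acyclic graph on $V$ in which every vertex lies on a path from $s$ to $t$.

**Definition 2 (Admitted execution)** A set $F\subseteq V$ is *feasible* in a process graph $G$ if $s,t\in F$ and every vertex of $F\setminus\{s\}$ has an in-neighbor in $F$. The graph *admits* an execution if its activities form a feasible set, and $u$ precedes $v$ whenever both occur and $G$ has a path from $u$ to $v$. The number of admitted executions is $N(G)$.

This is consistency in the sense of [AGL98, Definition 6]. Reachability from $s$ is tested in the induced subgraph, and the order must respect the dependencies of the whole graph.

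**Definition 3 (Conformal graph)** A process graph is *conformal* with $L$ if its reachability order is $\prec$ and it admits every execution in $L$.

Every conformal graph contains all the covers as edges. A conformal graph exists exactly when every logged execution respects $\prec$, since in that case $\prec$ itself is conformal. The condition can fail, as it does for $\{sabt,sbct,sact,scat\}$. We assume that it holds.

**Example 1** Let $L=\{sabdet,\ st,\ sat,\ sbt,\ sdt,\ sabet\}$. A conformal graph contains the path $sabdet$ and the edges $(s,b)$, $(s,d)$ and $(s,t)$. The last execution requires a further edge into $e$, from $s$, $a$ or $b$. These choices give 16, 14 and 14 executions, respectively. The second admits $saet$ but not $sbet$, and the third does the opposite.

**Problem statement.** Given $L$, find a conformal graph $G$ that minimizes $N(G)$. We call such a graph *optimal* and write $K=N(G)$. The *best precision* of $L$ is $m/K$.

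## 3 Bounding the number of extraneous executions

Algorithm 2 of [AGL98] has a short description under our assumption. After its step 4, the subgraph induced by a logged execution $R$ is the restriction of $\prec$ to $R$. Its output is therefore the union, over $R\in L$, of the covers of these restricted orders.

Let $G_0$ be this output together with the covers of $\prec$. Then $G_0$ is conformal. If the output was already conformal, it equals $G_0$.

A vertex $u$ *dominates* $v$ if every path from $s$ to $v$ contains $u$. We allow $u=v$. Domination is the ancestor relation of a tree rooted at $s$, the *dominator tree* [LT79]. Call a set *closed* if it contains $s$, $t$, and all dominators of its members. Every feasible set is closed.

We bound the number of closed sets, beginning with totally ordered graphs.

**Lemma 1** *If a process graph has a Hamiltonian path, then every closed set is the intersection of two feasible sets.*

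**Proof:** Let $S$ be closed. Removing $S$ from the dominator tree leaves complete subtrees, which we call *blocks*. Each block is an interval of the Hamiltonian path, beginning at the root of the block. Indeed, suppose $r$ dominates $v$ and $u$ lies between them. A path from $s$ to $u$ avoiding $r$ could be continued along the Hamiltonian path to $v$. So $r$ dominates $u$ as well.

Let $v$ be a vertex of $S\setminus\{s\}$ or the root of a block, and suppose that $v$ has no in-neighbor in $S$. Its in-neighbors cannot all lie in one block, for then the root of that block would strictly dominate $v$. The predecessor of $v$ on the Hamiltonian path is the last vertex of some block $B$. Hence $v$ also has an in-neighbor in an earlier block $B'$. Choose one such $B'$ and link $B$ to it.

Since $B$ determines $v$, each block is linked to at most one earlier block. We can therefore color the blocks red and blue so that linked blocks have different colors.

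The union of $S$ and the red blocks is feasible. A non-root vertex of a block has its predecessor in the same block. Every other vertex except $s$ has an in-neighbor in $S$, or in-neighbors of both colors. The same argument applies to blue, and the two unions intersect in $S$. □

**Lemma 2** *A process graph $G$ with $f$ feasible sets and $e$ topological orders has at most $f^2e$ closed sets.*

**Proof:** Let $C$ be the vertex set of a longest path from $s$ to $t$. Define a graph $G_C$ on $C$, with an edge $(u,v)$ whenever $G$ has a path from $u$ to $v$ whose interior avoids $C$. This is a process graph with a Hamiltonian path.

A feasible set of $G_C$ extends to a feasible set of $G$ by adding the interiors of such paths. This adds no vertex of $C$, so $G_C$ has at most $f$ feasible sets. By Lemma 1, it has at most $f^2$ closed sets.

A path in $G$ between vertices of $C$ projects to a path in $G_C$. Thus domination in $G_C$ implies domination in $G$, and $S\cap C$ is closed in $G_C$ whenever $S$ is closed in $G$. It follows that $G$ has at most $f^2\,2^{n-|C|}$ closed sets.

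Finally, group the vertices by the length of the longest path reaching them from $s$. There are $|C|$ groups, of sizes $n_i\ge1$. Listing the groups in order, with any order inside each group, gives a topological order. Hence $e\ge\prod_i n_i!\ge 2^{n-|C|}$. □

**Lemma 3** *If $u$ dominates $v$ in some conformal graph $G$, then $u$ dominates $v$ in $G_0$.*

**Proof:** Assume $u\ne s$, and let $D$ be the set of vertices that $u$ dominates in $G$. It suffices to show that $G_0$ has no edge $(w,v)$ with $w\notin D$ and $v\in D\setminus\{u\}$.

Suppose there is such an edge. Then $w\prec v$. In $G$, take a path from $s$ to $w$ that avoids $u$, and continue it to $v$. The continuation must contain $u$, so $w\prec u\prec v$. Moreover, every logged execution containing $v$ contains $u$, because $G$ admits it. Thus $(w,v)$ is not a cover of $\prec$, nor of its restriction to any logged execution. This contradicts the definition of $G_0$. □

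**Theorem 4** *The graph $G_0$ has at most $K^3$ closed sets, and $N(G_0)\le K^4$. If the log is sequential, then $N(G_0)\le K^2$. For every $\varepsilon>0$ there are arbitrarily large sequential logs with $K=m$ and $N(G_0)\ge K^{2-\varepsilon}$.*

**Proof:** Let $G$ be optimal, with $f$ and $e$ as in Lemma 2. Both are at most $K$, and $e=1$ for a sequential log. By Lemma 3, every closed set of $G_0$ is closed in $G$. So $G_0$ has at most $f^2e$ closed sets. Each has at most $e$ orderings that respect $\prec$, since every such ordering extends to $V$. Therefore $N(G_0)\le f^2e^2$.

For the last claim, take a path consisting of $B_0=\{s\}$, then segments $B_1,\dots,B_d$ of $\ell\ge2$ vertices each, and then $t$. Add the edge $(s,t)$. For $2\le i\le d$, add an edge from the last vertex of $B_{i-2}$ to the first vertex of $B_i$. Let $L$ consist of all executions of this graph. The log is sequential and $K=m$.

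An execution contains a prefix of each segment. If two consecutive segments are incomplete, all later segments are empty. Hence at most $d/2+1$ segments are nonempty and incomplete, and $m\le 3^d\ell^{d/2+1}$.

For each $i\ge2$, the log contains the execution consisting of $B_0,\dots,B_{i-2}$, the first vertices of $B_{i-1}$ and $B_i$, and $t$. So $G_0$ joins the first vertices of consecutive segments. It also contains $(s,t)$. It therefore admits every choice of nonempty prefixes, and $N(G_0)\ge\ell^d$. Taking $d$ large, and then $\ell$ large, proves the claim. □

## 4 Finding an optimal graph

Call $v\ne s$ *deficient* if some logged execution contains $v$ but contains no $u$ for which $(u,v)$ is a cover. Only deficient vertices need incoming edges other than covers. An *antichain* of a rooted tree is a set in which no vertex is a proper ancestor of another.

**Algorithm 1 (Optimal graph)** *Given a log $L$, find a conformal graph with the fewest executions.*

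1. *Compute $G_0$, its dominator tree $T$, the number $N(G_0)$, and the deficient vertices.*
2. *For every assignment of an antichain $U_v$ of $T$ to each deficient vertex $v$:*
   - *(a) Form the graph consisting of the covers and the edges $(u,v)$ with $u\in U_v$.*
   - *(b) Discard it if it is not conformal.*
   - *(c) List its executions, and discard it as soon as their number exceeds $N(G_0)$.*
3. *Return a remaining graph with the fewest executions.*

**Theorem 5** *Algorithm 1 finds an optimal graph in time $(nK)^{O(1+\log K)}$.*

**Proof:** Let $G$ have the fewest edges among optimal graphs. Deleting a non-cover edge preserves reachability and creates no new execution. Each non-cover edge of $G$ must therefore be needed by some logged execution, and so it enters a deficient vertex.

Suppose that $(u,v)$ and $(u',v)$ are non-cover edges of $G$ and that $u$ is a proper ancestor of $u'$ in $T$. Every logged execution containing $u'$ contains $u$, so $(u',v)$ is not needed. This is a contradiction. Hence step 2 considers $G$.

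We next count the candidates. Let $T$ have $d$ leaves. Removing from $V$ any set of leaves other than $t$ gives a closed set of $G_0$. By Theorem 4, $d-1\le3\log K$.

A deficient vertex $v$ has at least two in-neighbors in $G_0$. One of them, say $w$, differs from the parent $u$ of $v$ in $T$. The vertex $u$ dominates $w$, while $v$ does not, by acyclicity. So $v$ has a sibling in $T$. At most $2(d-1)$ vertices of $T$ have siblings, and hence at most $6\log K$ vertices are deficient.

An antichain is determined by the set $S$ of all dominators of its members. Let $P$ be the path from $s$ to $t$ in $T$. Then $S\cup P$ is closed and $S\cap P$ is a prefix of $P$. So there are at most $(n+1)K^3$ antichains, and at most $((n+1)K^3)^{6\log K}$ candidates.

Antichains and executions can be listed with polynomial delay by backtracking. To list feasible sets, decide the vertices in topological order. A partial choice can be completed exactly when greedily taking every later vertex that has a chosen in-neighbor gives a feasible set. To list the orderings of a set, repeatedly choose a minimal remaining vertex. Since $m\le K$ and $N(G_0)\le K^4$, step 1 and each candidate take time $(nK)^{O(1)}$. □

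For any fixed $\theta>0$, we can now decide whether the best precision of an arbitrary log is at least $\theta$ in time $(nm)^{O(1+\log m)}$. List the executions of $G_0$, and answer no if there are more than $(m/\theta)^4$. Otherwise $K$ is polynomial in $m$, and we run Algorithm 1. This decision problem is therefore not NP-hard unless NP has quasi-polynomial algorithms.

## 5 Encoding choices in a log

Example 1 forces a choice between edges. We now construct logs that force choices from arbitrary families of sets.

**Definition 4 (Choice system)** A *choice system* $\Phi$ consists of a set $X$ of items, an integer length $\ell_a\ge1$ for each item $a$, an integer $k\ge1$, and *menus* $\mathcal F_1,\dots,\mathcal F_r$ with $r\ge1$. Each menu is a nonempty family of nonempty subsets of $X$. A *selection* $\sigma$ picks one set $\sigma_j$ from each $\mathcal F_j$.

Let $x\subseteq X$ be random, containing each item $a$ independently with probability $1/(\ell_a+1)$. We say that $x$ *misses* a set if it is disjoint from it. Let $\mathrm{miss}_\sigma(x)$ count the indices $j$ for which $x$ misses $\sigma_j$. Put

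$$\lambda=\frac{2k+1}{(k+1)^2},\qquad W(\sigma)=\mathbb E\big[\lambda^{\mathrm{miss}_\sigma(x)}\big],\qquad M=(k+1)^{2r}\prod_{a\in X}(\ell_a+1).$$

Let $W^*$ be the minimum of $W(\sigma)$ over all selections.

To build a log, arrange the activities in a line. It begins with $s$, followed by a segment $A_a$ of $\ell_a$ activities for each item $a$. Then come segments $D_1,E_1,\dots,D_r,E_r$ of $k$ activities each, and finally $t$. The first activity of a segment is its *head*.

A *transversal* of a menu is a subset of $X$ that meets every set in the menu. The log $L(\Phi)$ contains the following subsequences of the line:

1. the whole line;
2. the execution $st$, and the execution $svt$ for each head $v$ of a segment $A_a$ or $D_j$;
3. for each $j$ and each minimal transversal $y$ of $\mathcal F_j$, the execution consisting of $s$, the whole segments $A_a$ with $a\in y$, the head of $E_j$, and $t$.

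This log is sequential. For a selection $\sigma$, let $G_\sigma$ have the following edges:

- the path along the line;
- edges from $s$ to $t$ and to the heads of all segments $A_a$ and $D_j$;
- an edge from the last activity of $A_a$ to the head of $E_j$, whenever $a\in\sigma_j$.

**Lemma 6** *Each $G_\sigma$ is conformal with $L(\Phi)$, and $N(G_\sigma)=M\,W(\sigma)$. Given $\Phi$ and any conformal graph $G$, one can find in polynomial time a selection $\sigma$ such that $G$ admits every execution of $G_\sigma$. In particular, $K=MW^*$.*

**Proof:** A feasible set of $G_\sigma$ consists of $s$, $t$, and a prefix of each segment. The only restriction is that $E_j$ may be nonempty only if $D_j$ is complete, or some $A_a$ with $a\in\sigma_j$ is complete. Every transversal of $\mathcal F_j$ meets $\sigma_j$, so $G_\sigma$ is conformal.

Fix the prefixes of the item segments, and let $x$ be the set of items whose segments are complete. If $x$ meets $\sigma_j$, the pair $(D_j,E_j)$ has $(k+1)^2$ possible states. Otherwise it has $k+(k+1)$. When the item prefixes are chosen uniformly, $x$ has the distribution used to define $W$. Hence $N(G_\sigma)=MW(\sigma)$.

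Now let $G$ be conformal. It contains the path along the line, and the executions of type 2 force the edges from $s$ listed above. If $s$ is an in-neighbor of the head of $E_j$, choose $\sigma_j$ arbitrarily.

Otherwise, let $z$ be the set of items whose segments contain an in-neighbor of that head. By the executions of type 3, $z$ meets every minimal transversal of $\mathcal F_j$. So $X\setminus z$ is not a transversal, and some member of $\mathcal F_j$ is contained in $z$. Choose it as $\sigma_j$. With these choices, every feasible set of $G_\sigma$ is feasible in $G$. □

To control precision, we need a log that also contains many executions common to all the graphs $G_\sigma$.

**Lemma 7** *For every choice system $\Phi$ and integer $h\ge1$, there is a sequential log with*

$$n=2+h+2kr+\sum_{a\in X}\ell_a,\qquad M\le m\le2M,\qquad K=M(1+hW^*).$$

*It can be built in time polynomial in $M$, $h$ and the size of $\Phi$. From an optimal graph for it, one can find in polynomial time a selection with $W(\sigma)=W^*$.*

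**Proof:** Form $\Phi'$ by creating a new item $u$ of length $h$ and adding it to every set of every menu. Selections of $\Phi'$ correspond to selections of $\Phi$. When $u\in x$, no set is missed. Lemma 6, applied to $\Phi'$, therefore gives $N(G_\sigma)=M(1+hW(\sigma))$, where $M$ and $W$ refer to $\Phi$.

All these graphs admit the same $M$ executions in which $A_u$ is complete. Add those executions to $L(\Phi')$. The dependency order is unchanged and every $G_\sigma$ remains conformal. Every graph conformal with the enlarged log is also conformal with $L(\Phi')$. The claims about $K$ and optimal graphs now follow from Lemma 6.

Finally, $L(\Phi')$ has at most $3+|X|+r+r(2^{|X|}+1)$ executions. This is at most $2^{|X|}(2+2r)\le2^{|X|}4^r\le M$. □

## 6 Lower bounds for long logs

ETH asserts that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\varepsilon\nu})$. Both reductions in this section start from the following problem.

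**Definition 5 (Grid problem)** A grid has $q$ rows and $q$ columns. Each row $v$ has a nonempty list $\mathcal Y_v$ of sets of columns. Each column $w$ has a nonempty list $\mathcal Z_w$ of sets of rows. Given choices $Y_v\in\mathcal Y_v$ and $Z_w\in\mathcal Z_w$, a cell $(v,w)$ is a *conflict* if $w\in Y_v$ and $v\in Z_w$. The instance is *solvable* if some choice has no conflicts.

**Lemma 8** *Under ETH, solvability cannot be decided in time $2^{o(q^2)}$, even if $q\ge16$ is a power of two and every listed set has size $q/4$.*

The proof is in the Appendix.

### 6.1 Exact optimization

Trying all graphs on $n$ activities and listing their executions takes time $2^{O(n^2)}$. To match this bound, we must test $q^2$ cells using only $O(q)$ activities. We let pairs of menus test the cells. A Hadamard code makes the unwanted interactions between two rows, or between two columns, negligible.

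**Theorem 9** *Under ETH, no algorithm finds an optimal graph in time $2^{o(n^2)}m^{O(1)}$, or in time $m^{o(\log m)}$. This holds even for sequential logs with $n=\Theta(\log m)$ and best precision $1-o(1)$.*

**Proof:** Take an instance from Lemma 8. Index its rows and its columns by the $q$ vectors of $\mathbb F_2^{\log q}$. Create an item $\rho_v$ for each row and an item $\kappa_w$ for each column. For each vector $i$ and bit $b$, create two more items, $\alpha_{i,b}$ and $\beta_{i,b}$.

All $6q$ items have length 1, and $k=1$. Thus $x$ is a uniformly random set and $\lambda=3/4$. Define

$$H_v=\{\alpha_{i,\langle i,v\rangle}: i\in\mathbb F_2^{\log q}\},\qquad H'_w=\{\beta_{i,\langle i,w\rangle}: i\in\mathbb F_2^{\log q}\}.$$

There are $62q$ menus:

- *Rows*: The menu of row $v$ contains $H_v\cup\{\rho_v\}\cup\{\kappa_w:w\in Y\}$ for each $Y\in\mathcal Y_v$.
- *Columns*: The menu of column $w$ contains $H'_w\cup\{\kappa_w\}\cup\{\rho_v:v\in Z\}$ for each $Z\in\mathcal Z_w$.
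- *Guards*: For each $i$, there are 30 menus whose only set is $\{\alpha_{i,0},\alpha_{i,1}\}$, and 30 whose only set is $\{\beta_{i,0},\beta_{i,1}\}$.

Fix a selection $\sigma$, which amounts to a choice of the sets $Y_v$ and $Z_w$. Let $g$ be $\lambda$ raised to the number of missed $\alpha$-guards, and define $g'$ likewise for the $\beta$-guards. Let $I_v$ and $J_w$ indicate that the selected sets of row $v$ and column $w$ are missed. Then

$$W(\sigma)=\mathbb E\Big[gg'\prod_v\big(1-\tfrac14I_v\big)\prod_w\big(1-\tfrac14J_w\big)\Big].$$

We compare this with

$$\widetilde W(\sigma)=\mathbb E\Big[gg'\Big(1-\tfrac14\sum_vI_v\Big)\Big(1-\tfrac14\sum_wJ_w\Big)\Big].$$

The two integrands agree unless at least two of the $I_v$, or at least two of the $J_w$, equal 1. Suppose $I_v=I_{v'}=1$ with $v\ne v'$. There are $q/2$ vectors $i$ with $\langle i,v\rangle\ne\langle i,v'\rangle$. For each of them, both $\alpha_{i,0}$ and $\alpha_{i,1}$ are absent from $x$. Hence $g\le(3/4)^{15q}\le2^{-6q}$. The same argument applies to columns and $g'$. The factors multiplying $gg'$ in the two integrands always differ by at most $q^2$, so

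$$|W(\sigma)-\widetilde W(\sigma)|\le q^22^{-6q}.\tag{1}$$

We now expand $\widetilde W$. The $\alpha$-items, the $\beta$-items and the remaining items are independent. Put $\gamma_0=\mathbb E[g]$, and let

$$\gamma=\mathbb E\big[g\cdot\mathbf 1\{x\cap H_v=\emptyset\}\big]=\Big(\frac{1+\lambda^{30}}4\Big)^q\ge4^{-q}.$$

This value does not depend on $v$, and the same values arise for columns. Thus

$$\mathbb E[gg']=\gamma_0^2,\qquad \mathbb E[gg'I_v]=\mathbb E[gg'J_w]=\gamma_0\gamma\,2^{-q/4-1}.$$

None of these terms depends on $\sigma$.

Let $y_{vw}$ indicate that $w\in Y_v$, and let $z_{vw}$ indicate that $v\in Z_w$. The selected sets of row $v$ and column $w$ share exactly $y_{vw}+z_{vw}$ items. Therefore

$$\mathbb E[gg'I_vJ_w]=\gamma^22^{-q/2-2}\,2^{y_{vw}+z_{vw}}=\gamma^22^{-q/2-2}\,(1+y_{vw}+z_{vw}+y_{vw}z_{vw}).$$

Both $\sum y_{vw}$ and $\sum z_{vw}$ equal $q^2/4$, while $\sum y_{vw}z_{vw}$ counts the conflicts. So there is a number $W_0$, independent of $\sigma$, such that

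$$\widetilde W(\sigma)=W_0+\Delta\cdot(\text{number of conflicts}),\qquad \Delta=\gamma^22^{-q/2-6}\ge2^{-5q-6}.$$

For $q\ge16$, the error in (1) is less than $\Delta/2$. Every selection that minimizes $W$ thus minimizes the number of conflicts.

Apply Lemma 7 with $h=1$. The log has $n=130q+3$ and $2^{130q}\le m\le2^{130q+1}$, and it is built in time $2^{O(q)}$. An optimal graph yields a selection with the fewest conflicts, which decides the grid instance. Either running time in the statement would therefore contradict Lemma 8.

Finally, $W^*\le\gamma_0=((3+\lambda^{30})/4)^q$. The best precision is at least $1/(1+W^*)=1-o(1)$. □

### 6.2 Estimating the best precision

In Theorem 9, one conflict changes the number of executions only slightly. With longer segments, one conflict can make almost all executions extraneous.

**Theorem 10** *Assume ETH. Consider the problem of distinguishing sequential logs with best precision at least $1-\delta$ from those with best precision at most $\delta$.*

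*(a) For every fixed $\delta\in(0,1/2)$, it cannot be solved in time $m^{o(\log m/(\log\log m)^2)}$, even when $n=(\log m)^{O(1)}$.*

*(b) For every fixed $\eta\in(0,1/2)$, it cannot be solved in polynomial time when $\delta=2^{-(\log m)^\eta}$.*

**Proof:** Take a grid instance, and use only the $2q$ items $\rho_v$ and $\kappa_w$. There are $2q+2$ menus:

- One menu has the set of all $\rho$-items as its only member. Another has the set of all $\kappa$-items as its only member.
- The menu of row $v$ contains $\{\rho_{v'}:v'\ne v\}\cup\{\kappa_w:w\in Y\}$ for each $Y\in\mathcal Y_v$.
- The menu of column $w$ contains $\{\kappa_{w'}:w'\ne w\}\cup\{\rho_v:v\in Z\}$ for each $Z\in\mathcal Z_w$.

A set of at most two items that meets the first two selected sets has the form $\{\rho_v,\kappa_w\}$. This pair meets the selected set of every row other than $v$ and every column other than $w$. It meets the remaining two selected sets exactly when $(v,w)$ is a conflict.

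Let $d\ge2$ be an integer and put $p=1/(10d^2q^3)$. Give every item length $p^{-1}-1$, so that it belongs to $x$ with probability $p$. Take $k=p^{-3}-1$, which gives $\lambda\le2p^3$.

Suppose the instance is solvable, and take a selection without conflicts. Every $x$ with $|x|\le2$ misses a selected set. Hence

$$W^*\le\Pr[|x|\ge3]+\lambda\le(2qp)^3+2p^3\le10q^3p^3=p^2/d^2.$$

If the instance is not solvable, every selection has a conflict. With probability $p^2$, the set $x$ contains the corresponding pair and misses nothing. Hence $W^*\ge p^2$.

Apply Lemma 7 with $h=d/p^2$. The best precision lies between $1/(1+hW^*)$ and $2/(1+hW^*)$. It is at least $1-1/d$ in the solvable case and at most $2/d$ otherwise. The log satisfies

$$\log m=\Theta(q\log(qd)),\qquad n=(qd)^{O(1)},$$

and it is built in time $m^{O(1)}$.

For (a), take $d=\lceil2/\delta\rceil$. Then $\log m/\log\log m=\Theta(q)$, so the stated running time is $2^{o(q^2)}$.

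For (b), we may increase $\eta$ to a rational number below $1/2$. Take $d=2^{\lceil q^{2\eta}\rceil+1}$. Then $\log m=O(q^{1+2\eta})=o(q^2)$. For large $q$ this gives $2/d\le2^{-(\log m)^\eta}$, and polynomial time is again $2^{o(q^2)}$.

Both cases contradict Lemma 8. □

## 7 Lower bounds for short logs

When the log is short and $K$ is exponential, even an NP oracle is unlikely to suffice. We use the following theorem of Haviv, Regev and Ta-Shma [HRT07].

There are constants $B$ and $\varepsilon>0$ for which the following promise problem is $\Pi_2^p$-hard. The input is a 3-CNF formula with universal and existential variables, each occurring at most $B$ times. In a *true* instance, every assignment to the universal variables extends to a satisfying assignment. In a *false* instance, some assignment to the universal variables has no extension satisfying more than a $1-\varepsilon$ fraction of the clauses.

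**Theorem 11** *There is a constant $c>0$ such that the following hold for sequential logs with $m=O(n)$. Given a log and an integer $Q$, it is $\Sigma_2^p$-hard to distinguish $K\le Q$ from $K\ge2^{cn}Q$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial algorithm with an NP oracle always finds a conformal graph with $N(G)<2^{cn}K$.*

**Proof:** Let the formula have $\nu$ variables and $\mu$ clauses. We may assume that every variable occurs, so $\nu/3\le\mu\le B\nu$. The items are the $2\nu$ literals, and the menus are as follows:

- A universal variable $z$ has the menu $\{\{z\},\{\bar z\}\}$.
- An existential variable $y$ has the menu $\{\{y,\bar y\}\}$.
- A clause has a menu whose only member is its set of literals.

A selection is thus an assignment to the universal variables.

Choose a constant $p$, the reciprocal of a power of two, with $p^{\varepsilon/(3B)}\le1/8$. Give each item length $p^{-1}-1$, and take $k=2p^{-1}-1$, so that $\lambda\le p$. Every menu has at most three minimal transversals. Hence $L(\Phi)$ is built in polynomial time, with $n=\Theta(\nu)$ and $m=O(n)$.

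If $\sigma$ extends to a satisfying assignment, the $\nu$ true literals meet all selected sets. So $W(\sigma)\ge p^\nu$. In a true instance this holds for every $\sigma$.

In a false instance, let $\sigma$ be a witnessing assignment. Given any $x$, add one literal from each missed set. The resulting set $x'$ has at most $|x|+\mathrm{miss}_\sigma(x)$ elements and meets all selected sets. It therefore contains the $\nu$ true literals of some extension of $\sigma$.

This extension falsifies at least $\varepsilon\mu$ clauses. Each of them contains one of the other literals of $x'$, and each literal occurs in at most $B$ clauses. Thus $|x'|\ge\nu+\varepsilon\mu/B$, and

$$W(\sigma)\le\sum_xp^{|x|+\mathrm{miss}_\sigma(x)}\le4^\nu p^{\nu+\varepsilon\nu/(3B)}\le2^{-\nu}p^\nu.$$

Put $Q=M(p/2)^\nu$, which is an integer, and choose $c$ so that $cn\le\nu$. By Lemma 6, false instances give $K\le Q$ and true instances give $K\ge2^\nu Q\ge2^{cn}Q$.

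For the last claim, run the supposed algorithm and extract a selection $\sigma$ by Lemma 6. Ask the oracle whether $\sigma$ extends to a satisfying assignment. In a true instance it does. In a false instance, $MW(\sigma)<2^{cn}Q\le Mp^\nu$, so it does not. This decides a $\Pi_2^p$-hard problem in $\mathrm P^{\mathrm{NP}}$. □

A graph conformal with a sequential log admits fewer than $2^n$ executions. The factor in Theorem 11 is therefore optimal up to the constant $c$. Since $K<2^n$, the theorem also excludes the guarantee $N(G)\le K^{1+c}$. It applies equally to the number of extraneous executions, because $N(G)-m\le\rho\,(K-m)$ implies $N(G)\le\rho K$ for every $\rho\ge1$.

## 8 Summary

For acyclic graphs, with extraneous executions measured by their number, the question of [AGL98] has a negative answer under ETH. The optimal dependence on the number of activities is $2^{\Theta(n^2)}$. When $n$ and the optimum $K$ are polynomial in $m$, the optimal running time is $m^{\Theta(\log m)}$. Nearly as much time is needed to tell an almost exact model from one that is almost entirely extraneous.

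The original algorithm, when its output is conformal, is already within a fixed power of the optimum. No polynomial algorithm brings that power arbitrarily close to 1 unless the polynomial hierarchy collapses.

Three quantities remain undetermined. The worst-case exponent of $G_0$ on logs with parallel activities lies between 2 and 4. The best exponent attainable in polynomial time is unknown. The exponent in Theorem 10(a) is a factor of $(\log\log m)^2$ below our upper bound.

## A Hardness of the grid problem

By the sparsification lemma [IPZ01], ETH implies that 3-SAT has no algorithm whose running time is subexponential in the number of clauses. Replace each variable by one copy per occurrence, and join the copies by a cycle of implications. It follows that ETH excludes time $2^{o(\nu)}$ for formulas with $\nu$ variables in which each variable occurs in at most three clauses, and each clause has at most three literals, on distinct variables.

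**Proof of Lemma 8:** Take such a formula and let $b=\lceil\sqrt\nu\rceil$. A variable shares a clause with at most six others. Greedily color the variables with seven colors so that variables sharing a clause have different colors. Split the color classes into groups of at most $b$ variables, using at most $b+7$ groups. These groups are the rows.

Call two clauses adjacent if some row contains a variable of each. A clause is adjacent to at most $9b$ others. Greedy coloring partitions the clauses into at most $9b+1$ groups of pairwise non-adjacent clauses. These groups are the columns.

Place each literal occurrence in the cell given by the row of its variable and the column of its clause. By the two colorings, each cell holds at most one occurrence. Add empty rows and columns until there are $q_0$ of each, where $q_0$ is the least power of two that is at least $9b+7$.

The lists are as follows:

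- For each assignment to the variables of row $v$, put into $\mathcal Y_v$ the set of columns in which this row has a false occurrence.
- For each way of choosing one occurrence from every clause of column $w$, put into $\mathcal Z_w$ the set of rows of the chosen occurrences.

Empty rows and columns have the list $\{\emptyset\}$. The lists can be built in time $2^{O(q_0)}$. A conflict is exactly a chosen occurrence that is false. So the instance is solvable if and only if the formula is satisfiable.

It remains to equalize the sizes of the sets. Let $q=4q_0$, and split the indices into blocks $P_0,P_1,P_2,P_3$ of size $q_0$, where $P_0$ indexes the original rows and columns. Enlarge every original set to size $q_0$ with indices from $P_1$. Give each row in $P_i$, for $i\ge1$, the list $\{P_i\}$. Give the columns in $P_1$, $P_2$ and $P_3$ the lists $\{P_2\}$, $\{P_3\}$ and $\{P_1\}$, respectively.

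This creates no conflict. A row in $P_i$ with $i\ge1$ names only columns in $P_i$, and those columns name no row in $P_i$. An original row is named only by original columns.

Since $q=O(\sqrt\nu)$, an algorithm running in time $2^{o(q^2)}$ would decide satisfiability in time $2^{o(\nu)}$. □
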